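# An Exchange Proof of the Orthogonal Gradient Boosting Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal gradient boosting selects prediction rules with an objective that accounts for the subsequent refitting of all weights. Its main guarantee, due to Yang, Le Bodic, Kamp and Boley, is that the refitted model has no greater risk than the best geometric approximation to an ideal gradient update. Both the original proof and the shorter route through orthogonal least squares compute the distance from this update to each candidate subspace. Here, we show that no distance has to be computed. Turning the new component of a competing approximation onto the selected direction preserves its norm and cannot lower its inner product with the target, which proves the guarantee in one chain of inequalities. We also show how the guarantee must be read in the presence of ties, and we replace the tables behind the method's unbounded advantage with a short integer example.

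## 1 Introduction

An **additive rule ensemble** predicts through a function

$$f(\mathbf x)=\beta_0+\sum_{i=1}^k\beta_iq_i(\mathbf x),$$

in which each **query** $q_i:\mathbb R^d\to\{0,1\}$ is a conjunction of threshold conditions and each **weight** $\beta_i$ is a real number. Such a model is readable only while it has few rules, so it matters how well each rule is chosen.

Gradient boosting (Friedman, 2001) adds one query per round, and its corrective variants (Kivinen and Warmuth, 1999; Shalev-Shwartz et al., 2010) then refit all weights. Yang et al. (2024) designed a selection objective for this setting. Their main result (Prop. 1 there) says that, after refitting, the selected query performs at least as well as the attainable output closest to an ideal update, in which the gradient itself is added to the model. Their proof splits a least squares problem into two blocks, eliminates the old weights, and minimizes a quadratic in a ratio of the remaining coefficients.

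The objective has the form of the selection rule of *orthogonal least squares* (Chen et al., 1989; Rebollo-Neira and Lowe, 2002), whose geometry is described by Blumensath and Davies (2007) and Soussen et al. (2013, Sec. II-C). The shortest earlier argument we know comes from this literature: update the orthogonal projection by one column and read off the new residual norm (see also Hashemi and Vikalo, 2016, Sec. 3). This, too, solves the least squares problem of every candidate before comparing candidates.

Here we compare candidates directly, by exchanging one vector for another of the same length. The underlying principle is old: among vectors of equal norm, the one closest to a target has the largest inner product with it. Shape–gain vector quantization uses it to choose a direction before choosing a length (Sabin and Gray, 1984). Our contribution is to use it to remove the least squares problem from the boosting guarantee. The complete proof is in Sec. 3, followed by a brief discussion in Sec. 4. We first fix notation in Sec. 2.

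## 2 Corrective Rule Boosting

Given $n$ training points, a query $q$ from the query language $\mathcal Q$ has an output vector $\mathbf q\in\{0,1\}^n$, and a model has an output vector $\mathbf f\in\mathbb R^n$. For a differentiable loss $l$, the **regularized empirical risk** is

$$R_\lambda(\mathbf f)=\frac1n\sum_{i=1}^n l(f_i,y_i)+\frac\lambda n\|\boldsymbol\beta\|^2 .$$

The offset $\beta_0$ is fitted once before the first round, and we absorb it into the loss.

**Corrective updates.** Fix a round $t$. Let $U=\operatorname{span}\{\mathbf q_1,\dots,\mathbf q_{t-1}\}$, and let $\mathbf g$ be the **gradient vector** of the summed loss at the current output $\mathbf f_{t-1}\in U$. Write $\mathbf v_\perp$ for the component of $\mathbf v\in\mathbb R^n$ orthogonal to $U$. Adding a column $\mathbf v$ and refitting all weights means minimizing $R_\lambda$ over

$$A_{\mathbf v}=U+\operatorname{span}\{\mathbf v\}=U+\operatorname{span}\{\mathbf v_\perp\},$$

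where the penalty refers to the weights of the columns $\mathbf q_1,\dots,\mathbf q_{t-1},\mathbf v$. We denote the minimizer over $A_{\mathbf q}$ by $\mathbf f_q$. The minimizer $\mathbf f^{\mathrm{CGD}}$ over $A_{\mathbf g}$ is the **ideal corrective update**. As in the original statement, these minimizers are assumed to exist.

**Objective functions.** The gradient sum and gradient boosting objectives are $\mathrm{obj}_{\mathrm{gs}}(q)=|\mathbf g^T\mathbf q|$ and $\mathrm{obj}_{\mathrm{gb}}(q)=|\mathbf g^T\mathbf q|/\|\mathbf q\|$. The **orthogonal objective** is

$$\mathrm{obj}_{\mathrm{ogb}}(q)=\frac{|\mathbf g_\perp^T\mathbf q|}{\|\mathbf q_\perp\|}=\frac{|\mathbf g^T\mathbf q_\perp|}{\|\mathbf q_\perp\|}.\tag{1}$$

It is maximized over the queries with $\mathbf q_\perp\ne\mathbf 0$. The other queries are **redundant**, and we assign them the value $0$. The definition then says that $|\mathbf g^T\mathbf v|=\mathrm{obj}_{\mathrm{ogb}}(q)\|\mathbf v\|$ for every multiple $\mathbf v$ of $\mathbf q_\perp$.

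## 3 Orthogonal Boosting by Exchange

### 3.1 Comparing Geometric Approximations

The gradient is usually not the output of a query, so the ideal update may be out of reach. A **best geometric approximation** is a point of $\bigcup_{q\in\mathcal Q}A_{\mathbf q}$ closest to $\mathbf f^{\mathrm{CGD}}$. One exists because this is a finite union of subspaces. Since

$$\|\mathbf f-\mathbf h\|^2=\|\mathbf f\|^2-2\mathbf f^T\mathbf h+\|\mathbf h\|^2,\tag{2}$$

approximations $\mathbf h$ of equal norm are ranked by their inner product with the target $\mathbf f$.

To see how this helps, take the three-point regression example of Yang et al., where $U=\operatorname{span}\{(1,1,0)\}$ and $\mathbf f^{\mathrm{CGD}}=(-10,-6,5)$. Standard boosting reaches $(-8,-8,0)+(0,0,5)$. The orthogonal objective prefers the query $(0,1,1)$, whose orthogonal component points along $(-1,1,2)$. Keep the first summand and exchange $(0,0,5)$ for the equally long vector $5(-1,1,2)/\sqrt6$. The norm of the sum is unchanged, and its inner product with the target grows by $70/\sqrt6-25>0$. We have found a closer point without optimizing any weight.

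### 3.2 Guarantee for the Orthogonal Objective

The same exchange proves the general result.

**Proposition 1** (Yang et al., 2024, Prop. 1)**.** *Let $q^*$ be any maximizer of* (1). *Then $A_{\mathbf q^*}$ contains a best geometric approximation $\tilde{\mathbf f}$ to $\mathbf f^{\mathrm{CGD}}$, and*

$$R_\lambda(\mathbf f_{q^*})\le R_\lambda(\tilde{\mathbf f}).$$

*Proof.* Write $\mathbf f=\mathbf f^{\mathrm{CGD}}\in U+\alpha\mathbf g$. Take any best geometric approximation $\mathbf u+\mathbf v$, where $\mathbf u\in U$ and $\mathbf v$ is a multiple of $\mathbf q_\perp$ for some $q\in\mathcal Q$. Let $\mathbf v^*$ be a multiple of $\mathbf q^*_\perp$ of the same length as $\mathbf v$, with its sign chosen so that $\mathbf f^T\mathbf v^*\ge0$. Both $\mathbf v$ and $\mathbf v^*$ are orthogonal to $U$, so $\|\mathbf u+\mathbf v^*\|=\|\mathbf u+\mathbf v\|$ and

$$\mathbf f^T\mathbf v\;\le\;|\alpha|\,\mathrm{obj}_{\mathrm{ogb}}(q)\,\|\mathbf v\|\;\le\;|\alpha|\,\mathrm{obj}_{\mathrm{ogb}}(q^*)\,\|\mathbf v^*\|\;=\;\mathbf f^T\mathbf v^*.\tag{3}$$

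By (2), $\tilde{\mathbf f}=\mathbf u+\mathbf v^*$ is at least as close to $\mathbf f$ as $\mathbf u+\mathbf v$, so it is also a best geometric approximation. It lies in $A_{\mathbf q^*}$, over which $\mathbf f_{q^*}$ minimizes the risk. ∎

The proof holds for every loss, every $\lambda$ and every query language. It needs no separate case for $\alpha=0$, for linearly dependent earlier queries, or for a redundant competitor $q$.

Yang et al. write the best approximation as a single vector $\tilde{\mathbf f}^{\mathrm{CGD}}_{\mathcal Q}$. When it is unique, Prop. 1 is exactly their inequality. Otherwise, ties between queries and ties between approximations must be broken consistently, as they are above. Prop. 3 in the appendix shows that the inequality can fail without this convention.

For comparison, the earlier arguments both pass through the formula

$$\min_{\mathbf h\in A_{\mathbf q}}\|\mathbf f-\mathbf h\|^2=\alpha^2\left(\|\mathbf g_\perp\|^2-\mathrm{obj}_{\mathrm{ogb}}(q)^2\right).$$

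Deriving it requires reducing the problem to one dimension, finding the optimal coefficient there, and evaluating the residual. These steps are elementary, and the projection update performs them compactly. The exchange omits all three, because it reuses the competitor's $\mathbf u$ and $\|\mathbf v\|$ without determining either.

### 3.3 Unbounded Advantage

Yang et al. complement their guarantee with a separation from the other two objectives, which they verify by tabulating all fifteen candidate queries over three rounds. This proof can be shortened as well. We use the setting of their proof: squared loss, $\lambda=0$, corrective updates, and exact maximization of the objectives of Sec. 2.

**Proposition 2** (Yang et al., 2024, Prop. 2)**.** *There are five one-dimensional inputs and targets $\mathbf y^{(m)}\in\mathbb R^5$ such that, as $m\to\infty$, the risk after three rounds tends to $0$ for $\mathrm{obj}_{\mathrm{ogb}}$ and to $\infty$ for $\mathrm{obj}_{\mathrm{gb}}$ and $\mathrm{obj}_{\mathrm{gs}}$. This holds however ties are broken.*

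*Proof sketch.* Take inputs $1,\dots,5$ and $\mathbf y^{(m)}=m(-3,2,-6,2,5)$. Only one triple of intervals fits these targets exactly. The gradient sum objective leaves this triple in round one, and the gradient boosting objective leaves it in round two. The orthogonal objective selects two of its members, after which Prop. 1 forces an exact fit. The full proof is in the appendix. ∎

## 4 Conclusion

The guarantee for orthogonal gradient boosting follows from one length-preserving exchange, with no least squares problem to solve. The exchange does not give the size of the approximation error, for which the classical residual formula is still the appropriate tool. Like the original guarantee, it concerns an exact maximizer of (1), and it does not address the heuristic bound that Yang et al. use to search for one.

## References

Blumensath, T. and Davies, M. E. (2007). On the difference between orthogonal matching pursuit and orthogonal least squares. Technical report, University of Edinburgh.

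Chen, S., Billings, S. A., and Luo, W. (1989). Orthogonal least squares methods and their application to non-linear system identification. *International Journal of Control*, 50(5):1873–1896.

Friedman, J. H. (2001). Greedy function approximation: a gradient boosting machine. *Annals of Statistics*, 29(5):1189–1232.

Hashemi, A. and Vikalo, H. (2016). Sparse linear regression via generalized orthogonal least-squares. arXiv:1602.06916.

Kivinen, J. and Warmuth, M. K. (1999). Boosting as entropy projection. In *COLT*.

Rebollo-Neira, L. and Lowe, D. (2002). Optimized orthogonal matching pursuit approach. *IEEE Signal Processing Letters*, 9(4):137–140.

Sabin, M. J. and Gray, R. M. (1984). Product code vector quantizers for waveform and voice coding. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 32(3):474–488.

Shalev-Shwartz, S., Srebro, N., and Zhang, T. (2010). Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 20(6):2807–2832.

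Soussen, C., Gribonval, R., Idier, J., and Herzet, C. (2013). Joint k-step analysis of orthogonal matching pursuit and orthogonal least squares. *IEEE Transactions on Information Theory*, 59(5):3158–3174. arXiv:1111.0522.

Yang, F., Le Bodic, P., Kamp, M., and Boley, M. (2024). Orthogonal gradient boosting for simpler additive rule ensembles. In *AISTATS*. arXiv:2402.15691.

## A Remaining Proof and a Statement on Ties

*Proof of Proposition 2.* On the inputs $1,\dots,5$, the nonzero query outputs are the indicators $\mathbf 1_{[a,b]}$ of intervals. Let

$$\mathbf y=(-3,2,-6,2,5)=-3\cdot\mathbf 1_{[1,4]}+5\cdot\mathbf 1_{[2,5]}-8\cdot\mathbf 1_{[3,3]}\tag{4}$$

and $\mathbf y^{(m)}=m\mathbf y$. These are the three intervals of Yang et al.'s example, with different weights. The targets have mean zero, so the offset is zero.

Scaling the targets by $m$ preserves the possible selections and multiplies risks by $m^2$. There are only finitely many triples of queries. It therefore suffices to show that three rounds always fit $\mathbf y$ exactly under $\mathrm{obj}_{\mathrm{ogb}}$ and never do under the other objectives. The gradient is $-2$ times the residual, so we compute objectives from residuals.

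*Exact fits.* After padding $\mathbf y$ with a zero at each end, its consecutive differences are $(-3,5,-8,8,3,-5)$. An interval of weight $\beta$ contributes $\beta$ to one difference and $-\beta$ to a later one. To produce six nonzero differences, three intervals must use each position once, and hence must pair opposite values. Thus the triple in (4) is the only one that fits exactly.

*Round one.* The prefix sums of $\mathbf y$ are $0,-3,-1,-7,-5,0$. The largest absolute interval sum is therefore $7$, attained only by $[1,3]$ and $[4,5]$. Neither occurs in (4), so $\mathrm{obj}_{\mathrm{gs}}$ fails. The other two objectives coincide in this round and select $[3,3]$: its value is $6$, other singletons have value at most $5$, and longer intervals have value at most $7/\sqrt2<6$.

*Round two.* The residual is $(-3,2,0,2,5)$. Over intervals of $1,\dots,5$ points, the largest squared values of $\mathrm{obj}_{\mathrm{gb}}$ are

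$$25,\quad 49/2,\quad 49/3,\quad 81/4,\quad 36/5.$$

It thus selects $[5,5]$ and fails. For $\mathrm{obj}_{\mathrm{ogb}}$, passing to $\mathbf q_\perp$ sets the third coordinate to zero. Over intervals containing $1,\dots,4$ of the other points, the largest squared values are

$$25,\quad 49/2,\quad 27,\quad 9,$$

and only $[2,5]$ attains $27$.

*Round three.* Since $\mathbf y=\mathbf f_2-\mathbf g/2\in A_{\mathbf g}$, the ideal update is $\mathbf y$. By (4), it lies in $A_{\mathbf 1_{[1,4]}}$, so it is its own unique best geometric approximation. Prop. 1 now gives risk zero. (This last step parallels Thm. 6 of Soussen et al., 2013.) ∎

**Proposition 3.** *Let $q^*$ maximize* (1).

*a) If all maximizers have the same output vector, then every best geometric approximation lies in $A_{\mathbf q^*}$ and so satisfies the inequality of Prop. 1.*

*b) Without this assumption, a best geometric approximation can have smaller risk than $\mathbf f_{q^*}$.*

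*Proof.* a) In the notation of the proof of Prop. 1, suppose that $\mathbf u+\mathbf v\notin A_{\mathbf q^*}$. Then $\mathbf v\ne\mathbf 0$ and $\mathbf q\neq\mathbf q^*$. Also $\alpha\ne0$, since otherwise $\mathbf f\in U$ would be its own unique best approximation. The second inequality in (3) is therefore strict. Hence $\mathbf u+\mathbf v^*$ is strictly closer to $\mathbf f$, a contradiction.

b) Take two distinct inputs with targets $(0,2)$, the Poisson loss, $\lambda=0$ and $t=1$. The offset is zero. Up to an additive constant, twice the risk of an output $(a,b)$ is

$$L(a,b)=e^a+e^b-2b .$$

Hence $\mathbf g=(1,-1)$ and $\mathbf f^{\mathrm{CGD}}=(-s,s)$, where $e^s=1+\sqrt2$. The queries $(1,0)$ and $(0,1)$ both maximize (1), and both $(-s,0)$ and $(0,s)$ are best geometric approximations. For $\mathbf q^*=(0,1)$ we obtain $\mathbf f_{q^*}=(0,\log2)$, and

$$L(0,\log2)=3-2\log2>\sqrt2=L(-s,0).\qquad∎$$
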